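\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\rlow}{\rho_{\mathrm{low}}}
\newcommand{\rhigh}{\rho_{\mathrm{high}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of Lossless Convexification for Piecewise Linear Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossless Convexification (LCvx) handles a lower bound on the control norm by solving a convex relaxation. For piecewise linear controls, Kiami's main theorem states that a ternary search with $O(\log(\Delta\rho/\varepsilon))$ solver calls yields a solution that breaks the bound on at most $2n_x+2$ edges of the time grid. Here $n_x$ is the state dimension, $\Delta\rho$ is the gap between the norm bounds, and $\varepsilon$ is the search tolerance. The proof rests on a theorem of Luo, Echigo and A\c{c}{\i}kme\c{s}e about random perturbations of a Jordan form.

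We give a short, self-contained proof. It replaces that theorem by a binomial expansion of $(I+sA)^k$, and it also bounds the cost error explicitly. The algorithm needs a small correction, since we show that the printed version can violate arbitrarily many edges when $n_x=2$. We prove the full guarantee after correcting one threshold and returning the best valid solution that the search has computed.
\end{abstract}

\section{Introduction}

Consider steering the system
$$\dot x(t)=A_cx(t)+B_cu(t),\qquad x(t)\in\mathbb R^{n_x},\ u(t)\in\mathbb R^{n_u},$$
with a control confined to the Euclidean shell $\rho_{\min}\le\|u(t)\|\le\rho_{\max}$, where $0\le\rho_{\min}<\rho_{\max}$. Lossless Convexification (LCvx) relaxes the shell to $\|u\|\le\sigma$, $\rho_{\min}\le\sigma\le\rho_{\max}$. In continuous time, this relaxation is exact under suitable hypotheses \cite{ploen,blackmore}.

For computation, we cut a fixed horizon into $N$ equal intervals, called \emph{edges}. The control is interpolated linearly between its values $u_1,\dots,u_{N+1}$ at the grid points, called \emph{vertices}. Integration gives dynamics of the form $x_{i+1}=Ax_i+B_0u_i+B_1u_{i+1}$. We allow a small perturbation $\tilde A$ of $A$, and we raise the lower bound to a \emph{radius} $r\in[\rho_{\min},\rho_{\max})$.

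\begin{problem}\label{prob:free}
\begin{align*}
\min_{x,u,\sigma}\quad & m(x_{N+1})+\sum_{i=1}^{N+1}l_i(\sigma_i)\\
\operatorname{s.t.}\quad & x_{i+1}=\tilde Ax_i+B_0u_i+B_1u_{i+1}\quad(1\le i\le N)\\
& r\le\sigma_i\le\rho_{\max},\quad\|u_i\|\le\sigma_i\quad(1\le i\le N+1)\\
& x_1=\xinit,\quad G(x_{N+1})=0
\end{align*}
\end{problem}

The functions $m$ and $l_i$ are convex and $C^1$, each $l_i$ is nondecreasing, and $G$ is affine. A \emph{solution} always means a minimizer.

\begin{definition}
Vertex $i$ is \emph{short} if $\|u_i\|<r$. An edge is \emph{violated} if $\|u(t)\|\notin[\rho_{\min},\rho_{\max}]$ at some time $t$ in that edge.
\end{definition}

For piecewise constant controls, Luo et al.\ \cite{luo} bound the number of short vertices by $n_x-1$ when the terminal multiplier is nonzero. They perturb the eigenvalues in the Jordan form of $A$ independently, and prove that a controllability matrix built from any $n_x$ grid points then has full rank almost surely. The extension to pointing constraints \cite{pointing} relies on the same rank theorem. So does Kiami \cite{kiami}, who treats piecewise linear controls by adding a rate constraint and searching over $r$. The main result there, \cite[Thm.~2]{kiami}, is a bound of $2n_x+2$ violated edges after logarithmically many solver calls.

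We reprove this result. The formulation, the rate constraint and the search are Kiami's, and the use of a multiplier to locate short vertices follows \cite{luo,kiami}. There are three simplifications:
\begin{enumerate}
\item The rank theorem reduces to scalar shifts $A+tI$, for which the binomial theorem suffices. No Jordan blocks are analyzed.
\item Eliminating the states removes the adjoint recursion and the normal cone computations. One classical identity replaces the case analysis on an edge.
\item The search is analyzed by following one comparison radius until it leaves the bracket.
\end{enumerate}
The only result we quote from optimization is the existence of Lagrange multipliers.

Read literally, \cite[Thm.~2]{kiami} is false, so some amendment to its algorithm is unavoidable. We make two. First, the printed test counts vertices with $\|u_i\|<\rho_{\min}$, whereas the edge bound \cite[Prop.~4]{kiami} needs the count of those with $\|u_i\|<r$. We use the latter. Second, we return the cheapest computed solution with at most $n_x+1$ short vertices, instead of returning the last solution unchecked. Neither change adds a solver call or a hypothesis.

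Section II bounds the number of short vertices, and Section III proves the main theorem. Section IV, which that proof does not use, gives the counterexample to the printed version.

\section{LCvx at the Vertices}

We need three of the four conditions in \cite[Assumption~1]{kiami}.

\begin{assumption}\label{as:one}
For $\tilde A=A$:
\begin{enumerate}
\item Some $(x,u)$ satisfies the equality constraints and has $\|u_i\|<\rho_{\max}$ for all $i$.
\item The pair $(A,B_0+AB_1)$ is controllable.
\item The equality constraints have full row rank.
\end{enumerate}
\end{assumption}

The perturbation in \cite{luo,kiami} adds $q_j$ to the $j$th distinct eigenvalue of $A$. It can be written as follows.

\begin{definition}
Let $\Pi_1,\dots,\Pi_d$ be the spectral projections of $A$, with conjugate eigenvalues grouped so that the dynamics stay real. Set
$$\tilde A=\tilde A(q)=A+\sum_{j=1}^dq_j\Pi_j,$$
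where $q$ is uniform on $[-\varepsilon_A,\varepsilon_A]^d$.
\end{definition}

All we use about the projections is that they sum to $I$, so that
\begin{equation}\label{eq:shift}
\tilde A(q+t\mathbf 1)=\tilde A(q)+tI,\qquad \mathbf 1=(1,\dots,1).
\end{equation}
Our results therefore also hold for $\tilde A=A+qI$ with a single random scalar $q$.

We fix $\varepsilon_A>0$ so small that Assumption~\ref{as:one} holds for every $\tilde A(q)$. This is possible because parts 2 and 3 are open conditions. For part 1, write the equality constraints as $E(q)z=e$ and let $z_0$ be the given trajectory. Then $z_0+E^\top(EE^\top)^{-1}(e-Ez_0)$ satisfies them and tends to $z_0$ as $q\to0$.

The next lemma takes the place of the rank theorem of \cite{luo}.

\begin{lemma}\label{lem:shift}
Let $M\in\mathbb R^{n\times n}$ and let $K$ be a set of $n$ nonnegative integers. For all but finitely many $t\in\mathbb R$, the matrices $(M+tI)^k$, $k\in K$, span all polynomials in $M$.
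\end{lemma}

\begin{proof}
By Cayley--Hamilton, for each $p\ge n$ there are constants $c_{pj}$ with $(sM)^p=\sum_{j<n}c_{pj}s^{p-j}(sM)^j$. The binomial theorem therefore gives
\begin{equation}\label{eq:binom}
(I+sM)^k=\sum_{j=0}^{n-1}T_{kj}(s)\,(sM)^j\qquad(k\in K),
\end{equation}
where $T_{kj}$ is a polynomial with $T_{kj}(0)=\binom kj$. The square matrix $T(0)$ is invertible: a nonzero kernel vector $a$ would give a nonzero polynomial $\sum_{j<n}a_j\binom zj$ of degree less than $n$ that vanishes on $K$. Hence $\det T(s)$ has finitely many zeros. For every other $s\ne0$, we can solve \eqref{eq:binom} for $I,M,\dots,M^{n-1}$, which span all polynomials in $M$. Take $t=1/s$.
\end{proof}

Vandermonde matrices and zero counting are familiar tools in such sampling questions. See \cite{absil} for systems with real spectrum and \cite{beinert} for diagonalizable ones. The shift lets us avoid both restrictions.

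Now we eliminate the states. With $\tilde B=B_0+\tilde AB_1$, the dynamics give
$$x_{N+1}=\tilde A^N\xinit+\sum_{i=1}^{N+1}C_iu_i,$$
where $C_1=\tilde A^{N-1}B_0$, $C_{N+1}=B_1$, and
$$C_i=\tilde A^{N-i}\tilde B\qquad(2\le i\le N).$$

\begin{definition}\label{def:mult}
For $\eta\in\mathbb R^{n_x}$, consider
$$\mathcal L_\eta=m(y)+\sum_il_i(\sigma_i)+\eta^\top\Big(\tilde A^N\xinit+\sum_iC_iu_i-y\Big)$$
on the set of $(y,u,\sigma)$ that satisfy $G(y)=0$ and the inequality constraints. We call $\eta$ a \emph{multiplier} if the infimum of $\mathcal L_\eta$ on this set equals the optimal value.
\end{definition}

Equivalently, one solution (and then every solution) minimizes $\mathcal L_\eta$, with $y=x_{N+1}$. The vector $\eta$ is the dual variable of the last dynamics equation, denoted $\eta_N^*$ in \cite{kiami}.

Suppose a convex function is minimized over a convex set subject to affine equations. A multiplier exists if the optimal value is finite and the equations hold at a relative interior point of the set \cite[Thm.~28.2]{rockafellar}. Assumption~\ref{as:one}.1 supplies such a point when we choose $\max\{r,\|u_i\|\}<\sigma_i<\rho_{\max}$. So for every $r$, Problem~\ref{prob:free} has a multiplier, and by compactness it has a solution.

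\begin{theorem}\label{thm:vertices}
With probability 1, the following holds for all $r$ at once. If Problem~\ref{prob:free} has a multiplier $\eta\ne0$, then each of its solutions has at most $n_x+1$ short vertices.
\end{theorem}

\begin{proof}
For $K\subseteq\{0,\dots,N-2\}$ of size $n_x$, let $Z_K$ be the set of $q$ for which the powers $\tilde A(q)^k$, $k\in K$, fail to span the polynomials in $\tilde A(q)$. This is a rank condition, so $Z_K$ is Borel. The polynomials in $M$ and in $M+tI$ are the same, so by \eqref{eq:shift} and Lemma~\ref{lem:shift}, each line parallel to $\mathbf 1$ meets $Z_K$ in a finite set. By Fubini's theorem, $q$ almost surely lies in no $Z_K$.

If vertex $i$ is short, then $u_i$ minimizes the linear function $u\mapsto\eta^\top C_iu$ over the ball $\|u\|\le\sigma_i$ and lies in its interior. Thus $\eta^\top C_i=0$. If $n_x$ of the vertices $2,\dots,N$ were short, we would have $\eta^\top\tilde A^k\tilde B=0$ for all $k$ in some $K$, and hence for all $k\ge0$. Controllability would force $\eta=0$. So at most $n_x-1$ of these vertices are short, and there are only two other vertices.
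\end{proof}

From now on, $q$ is a sample for which the conclusion of Theorem~\ref{thm:vertices} holds.

\section{LCvx along the Edges}

To pass from vertices to edges, Kiami limits the change in the control across each edge.

\begin{problem}\label{prob:rate}
Solve Problem~\ref{prob:free} with the additional constraints
$$\|u_{i+1}-u_i\|\le\delta(r):=2\sqrt{r^2-\rho_{\min}^2}\qquad(1\le i\le N).$$
\end{problem}

This is Problem 5 of \cite{kiami}, where $r$ is called $\tilde\rho_{\min}$. Definition~\ref{def:mult} applies to it, with the rate constraints included among the inequalities. Let $w(r)$ and $v(r)$ be the optimal values of Problems~\ref{prob:free} and~\ref{prob:rate}, with $v(r)=\infty$ in the infeasible case. Clearly $w$ is nondecreasing and $w\le v$.

\begin{lemma}\label{lem:edge}
At a feasible point of Problem~\ref{prob:rate}, every violated edge has a short endpoint.
\end{lemma}

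\begin{proof}
Let $a,b$ be the controls at the endpoints and let $\tau\in[0,1]$. Stewart's identity reads
\begin{multline}\label{eq:stewart}
\|(1-\tau)a+\tau b\|^2=(1-\tau)\|a\|^2+\tau\|b\|^2\\-\tau(1-\tau)\|a-b\|^2.
\end{multline}
If $\|a\|,\|b\|\ge r$, the right side lies between $r^2-\delta(r)^2/4=\rho_{\min}^2$ and $\rho_{\max}^2$.
\end{proof}

\begin{lemma}\label{lem:value}
The function $v$ is convex. For $r\le r'$ it satisfies $v(r')\le v(r)+\Lambda(r'-r)$, where $\Lambda=\sum_il_i'(\rho_{\max})$.
\end{lemma}

\begin{proof}
The rate constraint says $\|(u_{i+1}-u_i,\,2\rho_{\min})\|\le2r$. So Problem~\ref{prob:rate} is jointly convex in $(x,u,\sigma,r)$, and $v$ is convex. Replacing each $\sigma_i$ by $\max\{\sigma_i,r'\}$ turns a feasible point for $r$ into one for $r'$, and adds at most $\Lambda(r'-r)$ to the cost.
\end{proof}

As in \cite{kiami}, the solver is exact. A call at $r$ returns $v(r)$, together with a solution and a multiplier of Problem~\ref{prob:rate} whenever these exist. If there are several, the choice at each $r$ is fixed but arbitrary.

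\begin{definition}
A radius $r$ is \emph{certified} if the solver returns a solution with at most $n_x+1$ short vertices. It is \emph{degenerate} if the solver returns $\eta=0$, and \emph{rejected} if it is neither certified nor degenerate. In particular, infeasible radii are rejected. Put
\begin{align*}
\rho^-&=\sup\{r: r\text{ is rejected}\},\\
\rho^+&=\inf\{r: 0\text{ is a multiplier of Problem~\ref{prob:free}}\},
\end{align*}
with $\sup\emptyset=\rho_{\min}$ and $\inf\emptyset=\rho_{\max}$.
\end{definition}

These are the thresholds of \cite[Defs.~6 and~7]{kiami}. Below $\rho^+$ the multipliers of Problem~\ref{prob:free} are nonzero, and above $\rho^-$ the solver's output obeys the conclusion of Theorem~\ref{thm:vertices}. The remaining hypothesis is \cite[Assumption~2]{kiami}, which we need for only one solution at each radius.

\begin{assumption}\label{as:two}
There is $\rho\in[\rho_{\min},\rho^+)$ such that, for every $r\in(\rho,\rho_{\max})$, some solution of Problem~\ref{prob:free} satisfies all the rate constraints strictly.
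\end{assumption}

\begin{proposition}\label{prop:interval}
We have $v=w$ on $(\rho,\rho_{\max})$ and $\rho^-\le\rho$. No radius below $\rho^+$ is degenerate. Consequently, every radius in $(\rho^-,\rho^+)$ is certified.
\end{proposition}

\begin{proof}
Let $r>\rho$ and let $z$ be the solution in Assumption~\ref{as:two}. It solves both problems, so $v(r)=w(r)$ and every solution of Problem~\ref{prob:rate} solves Problem~\ref{prob:free}. Constraints that are strict at $z$ do not affect whether $z$ minimizes the convex function $\mathcal L_\eta$. Hence the two problems have the same multipliers. By Theorem~\ref{thm:vertices}, $r$ is not rejected.

For any $r$, the infimum of $\mathcal L_0$ is the same in both problems, since we may take $u=0$. Moreover $\inf\mathcal L_0\le w(r)\le v(r)$. If $r$ is degenerate, these three numbers are equal. Then $0$ is a multiplier of Problem~\ref{prob:free}, so $r\ge\rho^+$.
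\end{proof}

Algorithm~\ref{alg} is Kiami's search with the two amendments described in Section I.

\begin{algorithm}[t]
\caption{Ternary search over the radius}\label{alg}
\begin{algorithmic}[1]
\State Sample $q$ and form $\tilde A(q)$
\State $[\rlow,\rhigh]\gets[\rho_{\min},\rho_{\max}]$
\While{$\rhigh-\rlow>\varepsilon$}
\State Let $\rho_1<\rho_2$ trisect $[\rlow,\rhigh]$
\State Solve Problem~\ref{prob:rate} at $\rho_1$ and at $\rho_2$
\If{$\rho_1$ is rejected} $\rlow\gets\rho_1$
\ElsIf{$\rho_2$ is degenerate} $\rhigh\gets\rho_2$
\ElsIf{$v(\rho_1)>v(\rho_2)$} $\rlow\gets\rho_1$
\Else{} $\rhigh\gets\rho_2$
\EndIf
\EndWhile
\State Solve Problem~\ref{prob:rate} at $(\rlow+\rhigh)/2$
\State \Return the cheapest solution computed at a certified radius
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:one}, the following holds with probability 1. Suppose Assumption~\ref{as:two} is satisfied and $0<\varepsilon<\rho^+-\rho$. Then Algorithm~\ref{alg} makes
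$$2\left\lceil\log_{3/2}\frac{\rho_{\max}-\rho_{\min}}{\varepsilon}\right\rceil+1$$
solver calls and returns a solution of Problem~\ref{prob:rate} with at most $2n_x+2$ violated edges. Its cost is at most
$$\inf_{\rho^-<r<\rho_{\max}}v(r)+\Lambda\varepsilon.$$
\end{theorem}

\begin{proof}
Each iteration makes two calls and shrinks the bracket by the factor $2/3$, which gives the count. By Lemma~\ref{lem:edge}, the solution at a certified radius has at most $2(n_x+1)$ violated edges.

Since $\rho^-\le\rho<\rho^+-\varepsilon$ and $v=w$ is nondecreasing beyond $\rho$, the infimum may be taken over the nonempty interval $(\rho^-,\rho^+-\varepsilon)$. Fix $r$ in this interval. It suffices to show that the solver is called at a certified radius of value at most $v(r)+\Lambda\varepsilon$. We follow the point $s=r+\varepsilon/2$.

If $s$ lies in the final bracket, the midpoint of that bracket lies in $[r,r+\varepsilon]\subset(\rho^-,\rho^+)$. It is the required radius, by Proposition~\ref{prop:interval} and Lemma~\ref{lem:value}.

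Otherwise some iteration discards $s$. The first branch cannot do so, because there $\rho_1\le\rho^-<s$. The second cannot, because there $\rho_2\ge\rho^+>s$. So at this iteration $\rho_1$ is not rejected and $\rho_2$ is not degenerate, and one of two cases occurs.

Case 1: $s<\rho_1$ and $v(\rho_1)>v(\rho_2)$. Then $\rho_2>\rho^-$ is not rejected, so it is certified. Convexity gives $v(\rho_2)\le v(s)$.

Case 2: $s>\rho_2$ and $v(\rho_1)\le v(\rho_2)$. Then $\rho_1<\rho^+$ is not degenerate, so it is certified. Convexity gives $v(\rho_1)\le v(s)$.

In both cases we are done, since $v(s)\le v(r)+\Lambda\varepsilon$ by Lemma~\ref{lem:value}.
\end{proof}

\section{Results for the Printed Algorithm}

This section examines the role of the two amendments. The argument in \cite{kiami} takes for granted that the bracket eventually lies inside $(\rho^-,\rho^+)$. When it does, the final midpoint is certified by Proposition~\ref{prop:interval}, so our proof of the edge bound covers the printed algorithm too.

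In general the first amendment cannot be omitted. Identify $\mathbb R^2$ with $\mathbb C$, let $\theta=2\pi/3$ and $\beta=3/\theta^2$, and consider
$$\dot x=\mathrm i\theta x+u,\qquad x(0)=0,\qquad 1\le|u|\le3.$$
Use $N$ edges of unit length, where $3$ divides $N$. Impose no terminal constraint, and take
$$m(x)=-\re(x)/\beta,\qquad l_i(\sigma)=\sqrt2\,\sigma.$$

\begin{proposition}\label{prop:counter}
Let $N$ be large and let $\varepsilon_A$ be small enough, depending on $N$. For every sample $q$, this instance satisfies Assumptions 1 and 2 of \cite{kiami}. Yet for all sufficiently small $\varepsilon$, Algorithm 1 as printed in \cite{kiami} returns a solution with at least $N/6-O(1)$ violated edges.
\end{proposition}

\begin{proof}
The computation is in the Appendix.
\renewcommand{\qedsymbol}{}
\end{proof}

Here $2n_x+2=6$. The returned control runs repeatedly around a nearly equilateral triangle. Its corners have norm at least $\rho_{\min}$, so the printed test detects nothing, but many of its sides enter the forbidden disc.

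The second amendment guards against gaps in the set of rejected radii. If that set is an initial segment of $[\rho_{\min},\rho_{\max})$, the edge bound holds without it. Indeed, a step that lowers $\rhigh$ makes the unrejected point $\rho_1$ the new midpoint, and any other step moves the midpoint up. Also, $\rlow$ never exceeds $\rho$, because beyond $\rho$ nothing is rejected and $v$ is nondecreasing. So the search ends with $\rhigh\le\rho+\varepsilon<\rho^+$, and in particular $\rhigh$ has been lowered. The final midpoint is thus neither rejected nor degenerate, so it is certified. We do not know whether the second amendment can always be dropped.

\section{Conclusion}

The bound of $2n_x+2$ violated edges follows from a binomial expansion, Stewart's identity and the convexity of the optimal value in the radius. The proof also shows that one random scalar shift of $A$ is enough, so an implementation need not compute a Jordan form.

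Lemma~\ref{lem:shift} does not involve the input matrix. It therefore also supplies the rank condition used for piecewise constant controls in \cite{luo,pointing}. It would be useful to find conditions on the problem data that imply Assumption~\ref{as:two}, which is at present a condition on the solutions.

\appendix

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
Number the vertices $j=0,\dots,N$ and put $\omega=e^{\mathrm i\theta}$. All $O(\cdot)$ constants below are absolute. After eliminating the states, the cost has the form
$$\sqrt2\sum_j\sigma_j-\sum_j\re(\bar g_ju_j),$$
with $g_j$ continuous in $q$. At $q=0$ we have $x(N)=\int_0^Ne^{-\mathrm i\theta t}u(t)\,dt$. This gives $g_j=\omega^j$ for $0<j<N$, and
$$g_0=\bar g_N=\beta^{-1}\int_0^1(1-t)e^{\mathrm i\theta t}\,dt.$$
Here $0<|g_0|<1$ and $0<\arg g_0<\theta$, so consecutive unit vectors $g_j/|g_j|$ are at most $\sqrt3$ apart. Choose $\varepsilon_A$ so small that these distances stay below $1.8$, that $0<|g_j|<\sqrt2$, and that $\sum_j|g_j(q)-g_j(0)|\le1$.

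\emph{The assumptions.} The control $u=0$ is feasible, $B_0+AB_1$ is multiplication by $\beta\omega\ne0$, and there is no terminal constraint. So Assumption~\ref{as:one} holds. The fourth condition in \cite{kiami} concerns minimizers of $m$, and there are none. The only multiplier is $\nabla m\ne0$, so $\rho^+=3$. The unique solution of Problem~\ref{prob:free} has $u_j=rg_j/|g_j|$, and $\delta(r)>1.8r$ for $r>5/2$. So Assumption~\ref{as:two} holds with $\rho=5/2$.

\emph{Short vertices.} Every solution of Problem~\ref{prob:rate} has $\sigma_j=r$ for all $j$. Otherwise, projecting the controls onto the disc of radius $r$ and setting $\sigma_j=r$ would preserve the rate constraints and save at least $\sum_j(\sqrt2-|g_j|)(\sigma_j-r)>0$.

A short vertex $j$ of a solution must belong to an edge whose rate constraint is tight, or else we could move $u_j$ in the direction $g_j$. By \eqref{eq:stewart} with $\tau=1/2$, that edge is violated. Moreover $|u_j|\ge\delta(r)-r$, which is at least $1$ when $r\ge5/3$. The printed test counts vertices with $|u_j|<1$, so it never fires at a radius $r\ge5/3$.

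\emph{The cost.} Put $d_j=u_{j+1}-u_j$, and define the unit vectors $e_j=(\omega-1)\omega^j/\sqrt3$. Summation by parts gives
$$\sum_{j<N}\bar e_jd_j=\sqrt3\sum_j\omega^{-j}u_j+O(1).$$
A feasible point with all $\sigma_j=r$ therefore has cost
\begin{equation}\label{eq:cost}
Nf(r)+\frac1{\sqrt3}\sum_{j<N}\big(\delta(r)-\re(\bar e_jd_j)\big)+O(1),
\end{equation}
where $f(r)=\sqrt2\,r-\delta(r)/\sqrt3$. Each summand is nonnegative. The function $f$ is strictly convex on $[1,3]$, and $f'(\sqrt3)=0$. At $r=\sqrt3$, the control $u_j=\sqrt{8/3}\,\omega^j$ is feasible and makes every summand zero. Hence $v(\sqrt3)\le Nf(\sqrt3)+O(1)$.

\emph{The search.} Let $r_N$ be the smallest minimizer of $v$ on $[1,3]$, which exists by compactness. By \eqref{eq:cost}, $f(r_N)\le f(\sqrt3)+O(1/N)$, so $r_N\to\sqrt3>5/3$. For large $N$, the printed search never discards $r_N$. Its first branch requires $\rho_1<5/3$, its second never occurs, and the other two are ordinary ternary search on a convex function. So the final midpoint $\hat r$ tends to $r_N$ as $\varepsilon\to0$. Since $v$ is continuous on $(1,3)$, we have $v(\hat r)\le v(\sqrt3)+1$ for small $\varepsilon$.

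Applying \eqref{eq:cost} to the output shows that $\hat r\to\sqrt3$ as $N\to\infty$, and that the sum in \eqref{eq:cost} is $O(1)$. With $\delta=\delta(\hat r)$, it follows that
$$\sum_{j<N}|d_j-\delta e_j|^2\le2\delta\sum_{j<N}\big(\delta-\re(\bar e_jd_j)\big)=O(1).$$
Thus, for any fixed tolerance and large $N$, all but boundedly many triples $(u_j,u_{j+1},u_{j+2})$ are within that tolerance of an equilateral triangle of side $2\sqrt2$. Such a triangle has circumradius $\sqrt{8/3}<1.7$, while $\hat r>1.7$. If the tolerance is small enough, none of these triples can lie on the circle of radius $\hat r$, so each contains a short vertex. This gives at least $N/3-O(1)$ short vertices. Each belongs to a violated edge, so at least $N/6-O(1)$ edges are violated.
\end{proof}

\end{document}
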